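# WOSH: Write-Once Sketching Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Sketching Hashing (OSH) and its faster variant FROSH learn hash functions in one pass and in small memory, but three difficulties remain. First, they are tied to Principal Component Analysis (PCA). Second, their guarantees concern a covariance matrix rather than the codes. Third, old points must be encoded again whenever the model changes. We show that all three can be removed when codes are judged by squared reconstruction error.

Take any family of batch models with $M$-bit parameters and $r$-bit codes, where $r\le M$. On any fixed-precision stream chosen in advance, our Write-Once Sketching Hashing (WOSH) gives each arriving point a permanent code of $r+\delta$ bits. With probability $9/10$, the total error is at most $1+\varepsilon$ times the error OPT of the best model in hindsight. For fixed $\varepsilon$, codes at least one word long, and $\delta$ between a logarithmic threshold and $r$, the memory is $O((Mr/\delta)\log(2+\mathrm{OPT}))$ bits. Conversely, for $\delta$ between $C\log M$ and $r/C$ with $C$ a large constant, some families require $\Omega(Mr/\delta)$ bits even if re-encoding is allowed.

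WOSH takes exponential time. For the PCA benchmark given by reverse water-filling, we also give a polynomial-time write-once method.

## 1 INTRODUCTION

Hashing replaces each database vector by a short binary code on which similarity search can be run. Data-independent methods fix the encoding in advance. Data-dependent methods, such as Iterative Quantization [13] and Product Quantization [16], first fit a model to the data and usually need fewer bits. A standard measure of a learned code is its squared reconstruction error, which controls the error of every distance estimated from the code.

Fitting the model is harder when the data form a stream too large to keep. OSH [18] learns PCA hash functions from a small covariance sketch, and FROSH, due to Chen, King and Lyu [5], builds such a sketch much faster. Both rely on a special property of PCA: its objective has a small summary. Neither encodes the stream in the same pass, since the final hash functions must still be applied to points that have already gone by.

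This leaves a basic question. *For which batch hashing models can a one-pass learner, with memory close to the size of the model, write each code once and match the batch accuracy?* We prove that this is possible for every model family, if the codes may be slightly longer and running time is not restricted. All our upper bounds concern bounded integer data in an arbitrary order that is fixed in advance. Our contributions are as follows.

- First, we propose WOSH, which matches the best model of any family up to a factor $1+\varepsilon$, with probability $9/10$ (Theorem 1). For fixed $\varepsilon$ and codes longer than a logarithmic threshold, an $\varepsilon$ fraction of extra code bits brings the memory within one logarithmic factor of the model size. The comparison also holds point by point, outside a small exceptional set.
- Second, we prove a matching lower bound for the worst family (Theorem 2). For fixed $\varepsilon$, in the range of $\delta$ common to both theorems, the product of memory and extra code length is of order $Mr$, up to the factor $\log(2+\mathrm{OPT})$. The lower bound holds for independent samples and permits a second pass for encoding.
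- Third, for fixed $\varepsilon$ we give a polynomial-time write-once method for the PCA benchmark (Theorem 3). It uses $\widetilde O(dr)$ words in expectation and codes of $(1+\varepsilon)r$ bits plus $O(1)$ words. Its expected total error is at most $1+\varepsilon$ times the reverse water-filling value of the final covariance, plus one grid unit.

Section 2 reviews earlier work. Section 3 gives the methods and their analysis, Section 4 applies them to common batch models, and Section 5 concludes.

**Notation.** The stream is $a_1,\dots,a_n\in X=\{-\Phi,\dots,\Phi\}^d$, with $n\ge2$. We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, and $L=\lceil\log(nd\Phi)\rceil$ for the word length. The symbol $\widetilde O$ hides powers of $L$.

An *$(M,r)$-family* is an arbitrary map $g:\{0,1\}^M\times\{0,1\}^r\to X$. Its first argument $\theta$ is a *model*, and the vectors $g(\theta,b)$ are the *codewords* of $\theta$. We assume $r\le M$ and define
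$$\ell_\theta(a)=\min_b\|a-g(\theta,b)\|^2,\qquad \mathrm{OPT}=\min_\theta\sum_{t=1}^n\ell_\theta(a_t).$$

A *write-once scheme* emits a fixed-length code for $a_t$ before reading $a_{t+1}$, and never reads or changes emitted codes. That code and the memory at any later time determine the reconstruction $\hat a_t$. Its error is $e_t=\|a_t-\hat a_t\|^2$. *Memory* counts everything kept between arrivals, including all decoding information and random seeds.

## 2 RELATED WORK

### 2.1 ONLINE SKETCHING HASHING

Let $\mu$ be the data mean and $\Sigma=\sum_t(a_t-\mu)(a_t-\mu)^T$. OSH [18] maintains a Frequent Directions sketch of $\Sigma$ and takes its hash directions from the leading eigenvectors. FROSH [5] compresses blocks of points by independent randomized Hadamard transforms before sketching them. Ghashami and Abdullah [11] also learn binary codes from a matrix sketch.

The cost of refreshing old codes is a recognized problem. Weng and Zhu [26] freeze hash functions trained on an initial batch and then learn maps on the codes. Online Product Quantization [27] updates codewords while keeping old indices. We know of no result in this line that matches an arbitrary batch family in small memory.

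### 2.2 CODES THAT ARE NEVER REVISED

Online PCA [3, 4] assigns permanent real coordinates and competes with the best subspace. Online $k$-means [19] assigns permanent labels, but it stores its centers explicitly, which means at least $2^r$ vectors when competing with $r$-bit codes.

The closest general work is limited-delay lossy coding of individual sequences [14, 20, 25]. These schemes compete with finite reference classes at the same rate, with additive regret and a sequential decoder. For an unstructured class, they keep a weight for each reference code, which here means $2^M$ weights.

**Remark 1.** WOSH draws on several known ideas. These are multiplicative weights [21], reweighting by large factors [2], sampling in proportion to cost [22], and distance-threshold sketches [17]. Algorithm 2 uses the follow-the-regularized-leader method with a log-determinant regularizer, as in [6].

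### 2.3 LEARNING WITH BOUNDED MEMORY

Raz [23] showed that learning can require far more memory than the model occupies. Later work covers broad classes of problems [10] and distinguishing tasks [9]. Our results locate this barrier for hashing and show how extra code bits reduce it. Our lower bound is self-contained. It adapts a Fourier decomposition that Forbes and Kelley [8] used for pseudorandom generators.

## 3 WRITE-ONCE SKETCHING HASHING

### 3.1 MOTIVATION, METHOD AND RESULTS

The usual way to compare $2^M$ models is to keep about $M$ sample points, each with $d$ coordinates. We reduce both quantities.

The extra $\delta$ code bits let us name any model in a list of size $2^{\Omega(\delta)}$. A suitable list ensures that the models beating our code have only a $2^{-\Omega(\delta)}$ fraction of the total weight. We can therefore multiply their weights by $2^{\Omega(\delta)}$ and barely change the total. Each model can be promoted in this way only $O(M/\delta)$ times.

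Moreover, the promoted models can be recognized without storing the point. It suffices to test its distance to the $2^r$ codewords of a model, and about $r$ bits are enough for that.

Put $\alpha=\varepsilon/6$ and $G(a,\rho)=\{\theta:\ell_\theta(a)\le\rho\}$. We use two subroutines, both constructed in Section 3.2.

- A *$(\rho,k)$-signature* of $a$ is a short random string that accepts or rejects each $c\in X$. For each fixed $c$, with probability at least $1-2^{-k}$, it accepts if $\|a-c\|^2\le\rho/(1+\alpha)$ and rejects if $\|a-c\|^2\ge\rho$.
- For weights $w$ on the models, $\mathrm{List}(w,u)$ is a list of $O(2^udL)$ models, determined by $w$ and $u$. It meets every set $G(a,\rho)$ of weight at least $2^{M-u}$.

A *record* is a signature together with an integer $h$. A model *passes* the record if one of its codewords is accepted. The weight $w(\theta)$ is the product of $2^h$ over the stored records that $\theta$ passes. Weights are recomputed from the records and are never stored.

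Fix $\xi\in\{0,1\}$, which switches on an additional guarantee. Set
$$\Lambda=60(M+1)/\alpha,\qquad h_0=\lfloor\delta/6\rfloor,\qquad K=2^{h_0-3}.$$
Given a running total $Z_{t-1}$, define
$$\lambda_t(\rho)=\Lambda\Big(\frac{\rho}{Z_{t-1}+\rho}+\frac{\xi}{t}\Big),\qquad h_t(\rho)=\max\{h_0,\lceil\lambda_t(\rho)\rceil\}.\tag{1}$$

**Algorithm 1** Write-Once Sketching Hashing (WOSH)

Start with $Z_0=1$, no records and no exceptions. For each arriving $a_t$:

1. Abort if there are $K$ records or $K$ exceptions.
2. Let $\rho_t$ be the least positive multiple $\rho$ of $1/n$ with $w(G(a_t,\rho))\ge2^{M-4h_t(\rho)}$. Put $\lambda_t=\lambda_t(\rho_t)$, $h_t=h_t(\rho_t)$ and $Z_t=Z_{t-1}+\rho_t$.
3. Find a model in $\mathrm{List}(w,4h_t)$ with a codeword $\hat a_t$ satisfying $\|a_t-\hat a_t\|^2\le\rho_t$. The *name* of $\hat a_t$ consists of the current number of records, the position in the list, and the $r$-bit index of the codeword.
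4. If $h_t=h_0$, emit the name. Otherwise append $h_t$ and the name to the list of *exceptions*, and emit a pointer to this entry. One bit distinguishes the two cases.
5. If $\rho_t>1/n$, *sample* step $t$ with probability $\lambda_t/h_t$. If it is sampled, draw a fresh $(\rho_t,r+2h_t+1)$-signature of $a_t$. Append it as a record with integer $h_t$, provided that the models passing it have total weight at most $2^{M-2h_t+3}$.

Both lists only grow. The decoder can thus rebuild the weights used for any name, so a code always decodes to the same vector.

**Theorem 1 (WOSH).** *There is an absolute constant $c_0$ such that the following holds. Let $0<\varepsilon\le1/2$, and let $\delta$ be an integer with $c_0\log(MdL/\varepsilon)\le\delta\le r$. Fix any $(M,r)$-family, any stream, and any model $\theta$, which may depend on the whole stream. With probability at least $9/10$, WOSH encodes every point in $r+\delta$ bits, and:*

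*(i) The total error satisfies $\sum_te_t\le(1+\varepsilon)\mathrm{OPT}$.*

*(ii) The set $I=\{t:e_t>(1+\varepsilon)\ell_\theta(a_t)\}$ satisfies $\sum_{t\in I}e_t\le\varepsilon\,\mathrm{OPT}$. If $\xi=1$, then also $|I|\le\varepsilon n$.*

*(iii) The number of bits of memory is*
$$O\Big(\frac{\log(1/\varepsilon)}{\varepsilon^3}\cdot\frac{M(r+L)}{\delta}\cdot\big(\log(2+\mathrm{OPT})+\xi\log n\big)\Big).\tag{2}$$

**Remark 2.** WOSH uses exhaustive search and takes exponential time. It needs no exponential table, because every search is an enumeration and every weight can be recomputed. Its working space is bounded by (2), plus $O(dL)$ bits and the space needed to evaluate $g$.

The factor $Mr/\delta$ cannot be improved in general.

**Theorem 2 (Lower bound).** *There is an absolute constant $c_1$ such that the following holds for integers $2\le r\le M$ and $c_1\log M\le\delta\le r/c_1$. There are an $(M,r)$-family with codewords in $\{0,1\}^{r+2\delta}$ and a length $n<2M^2$ with this property.*

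*Let the stream consist of $n$ independent uniform codewords of a uniformly random model. Suppose that the final memory of a randomized one-pass algorithm determines a decoder on $(r+\delta)$-bit codes, whose range contains all $n$ points with probability at least $2/3$. Then the algorithm uses $\Omega(Mr/\delta)$ bits, even if its random bits are free.*

**Remark 3.** These streams have $\mathrm{OPT}=0$, so Theorem 2 applies to every finite approximation factor. It constrains only the final decoder, so a second pass for encoding does not help. Here $L=O(\log M)=O(r)$. For fixed $\varepsilon$ and $\xi=0$, the two theorems therefore match up to a constant factor on these instances, whenever both apply.

For the PCA benchmark we can avoid exhaustive search. If $\sigma_1\ge\dots\ge\sigma_d$ are the eigenvalues of $\Sigma$, the reverse water-filling value is
$$D_r(\Sigma)=\min\Big\{\sum_i\sigma_i2^{-2r_i}:\ r_i\ge0,\ \sum_ir_i\le r\Big\}.$$
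It equals $n$ times the Shannon distortion limit, at $r$ bits per point, of a Gaussian source with covariance $\Sigma/n$ [7].

For the next algorithm only, put $\alpha=\varepsilon/10$, $r'=r+L+2$ and $R=2r'\ln2$. Define
$$\mathcal Q=\{Q:\ 0\prec Q\preceq I_d,\ \ln\det Q^{-1}\le R\},\qquad \eta_j=\frac{(1+\alpha^2/R)^j}{10R}.$$
Given stored vectors $y_1,\dots,y_j$, let $Q_j$ minimize over $\mathcal Q$ the function
$$F_j(Q)=\sum_{i\le j}y_i^TQy_i+\eta_j\ln\det Q^{-1}.$$

**Algorithm 2** Write-Once PCA Hashing

Start with $j=0$. For each arriving $a_t$:

1. Put $x_t=a_t^TQ_ja_t$ and $p_t=\min\{1,x_t/(\alpha\eta_j)\}$.
2. If $p_t<1$, emit $j$ and the code of $a_t$ under $Q_j$ given by Lemma 3. Otherwise emit a pointer to the copy stored in step 3.
3. With probability $p_t$, store $a_t$ and $y_{j+1}=\sqrt{\alpha\eta_j/x_t}\,a_t$, and increase $j$ by one.

**Theorem 3 (PCA).** *Fix $0<\varepsilon\le1/2$. On every fixed stream, Algorithm 2 is a write-once scheme with codes of $(1+\varepsilon)r+O(L)$ bits and*
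$$\mathbb E\sum_te_t\le(1+\varepsilon)D_r(\Sigma)+1.$$
*In real arithmetic with the usual cost for a singular value decomposition (SVD), it uses $O(dk)$ words and $O(ndk+dk^3)$ time, where $\mathbb Ek=O((r+L)L)$. The constants depend on $\varepsilon$.*

### 3.2 IMPLEMENTATION OF THE SUBROUTINES

We use two published results. The first is error reduction by random walks on expanders.

**Theorem 4 ([12, 15]).** *For all $s,k\ge1$, there is a map, computable in space $O(s+k)$, from seeds of $O(s+k)$ bits to sequences of $O(k)$ strings in $\{0,1\}^s$, with the following property. For every set of density at most $1/4$, a uniform seed puts at least half of the strings in that set with probability at most $2^{-k}$.*

**Theorem 5 ([24]).** *For $0<\tau<1$, the unit ball of $\mathbb R^m$ can be covered by $O(m^3\tau^{-m})$ balls of radius $\tau$.*

**Lemma 1.** *For a multiple $\rho$ of $1/n$ in $[1/n,4d\Phi^2]$, a $(\rho,k)$-signature can be stored in $O(\alpha^{-2}\log(1/\alpha)(k+L))$ bits, including its parameters and seed.*

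*Proof.* Let $S\in\{\pm1\}^{m\times d}$ have 4-wise independent entries, as in [1], and put $x=a-c$. Then $\|Sx\|^2/m$ has mean $\|x\|^2$ and variance at most $2\|x\|^4/m$. For a suitable $m=O(\alpha^{-2})$, Chebyshev's inequality gives $\|Sx\|/\sqrt m=(1\pm\alpha/20)\|x\|$ with probability at least $7/8$.

Put $\gamma=\alpha\sqrt\rho/20$ and $z(a)=\lfloor Sa/\gamma\rfloor$, rounding each coordinate. The quantity $\gamma\|z(a)-z(c)\|/\sqrt m$ is within $\gamma$ of $\|Sx\|/\sqrt m$. On the event above, it is therefore

- at most $(1-3\alpha/20)\sqrt\rho$ if $\|x\|^2\le\rho/(1+\alpha)$, since $(1+\alpha)^{-1/2}\le1-\alpha/4$;
- at least $(1-\alpha/10)\sqrt\rho$ if $\|x\|^2\ge\rho$.

So the ball of radius $(1-\alpha/8)\sqrt{m\rho}/\gamma$ around $z(c)$ contains $z(a)$ in the first case and not in the second. Its radius is at most $20\sqrt m/\alpha$, so by comparing volumes it contains $O(1/\alpha)^m$ integer points.

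Store a pairwise independent hash of $z(a)$ with $O(m\log(1/\alpha))$ bits. Accept $c$ if some integer point in its ball has that hash value. With a suitable constant, a false match has probability at most $1/8$, so the test errs with probability at most $1/4$.

All integer coordinates involved have $O(L+\log(1/\alpha))$ bits. Hence $S$ and the hash function need $O(m(L+\log(1/\alpha)))$ random bits. Run $O(k)$ copies using Theorem 4, store the seed and the hash values, and take the majority. ∎

**Lemma 2.** *$\mathrm{List}(w,u)$ exists for every integer $u\ge0$ and all positive integer weights of total at most $2^{M+1}$.*

*Proof.* If $u\ge M-2$, list all models. Otherwise assign to each model $w(\theta)$ elements of the field of size $2^{M+1}$, consecutively in a fixed order. Unassigned elements stand for an arbitrary model.

For a uniform pair $(x,y)$, take the models assigned to $x+iy$, where $i$ ranges over $2^{u+3}$ fixed field elements. These elements are uniform and pairwise independent. A set of weight at least $2^{M-u}$ is hit at least four times in expectation. By Chebyshev's inequality, it is missed with probability at most $1/4$.

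Losses are integers in $[0,4d\Phi^2]$, so there are only $2^{O(dL)}$ sets $G(a,\rho)$. By Theorem 4 and a union bound, some seed of $O(M+dL)$ bits gives $O(dL)$ pairs that together hit all the heavy sets. Use the lexicographically first such seed. It is determined by $w$ and $u$ and need not be stored. ∎

**Lemma 3.** *Fix $0<\alpha\le1/2$. Let $Q$ have eigenvalues $2^{-2r_i}$, with $r_i\ge0$ and $\sum_ir_i\le r'$. Every $a\in X$ can be encoded in $(1+\alpha)r'+O(L)$ bits with squared error at most $(1+\alpha)2^{2\alpha}a^TQa+\alpha/n$. Given the $j$ eigenvectors with $r_i>0$, this takes $O(d(j+1)+r'+L)$ time. The constants depend on $\alpha$.*

*Proof.* Let $a^{(i)}$ be the coordinates of $a$ in the eigenbasis. Round $r_i$ down to a multiple $s_i$ of $\alpha$, and put
$$q=\sum_i2^{-2s_i}(a^{(i)})^2\le2^{2\alpha}a^TQa.$$
Coordinates with $s_i=0$ are decoded as zero.

Let $b$ be a large constant depending on $\alpha$. Each coordinate with $s_i\ge b$ forms its own block. For each rate $0<s<b$, group the coordinates of that rate into blocks of dimension $\lceil b/s\rceil$, padding the last block with zeros. A block of dimension $m$ and rate $s$ has budget $ms\ge b$. The budgets total at most $r'+2b^2/\alpha$, so there are $N\le r'/b+2b/\alpha$ blocks.

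Write down the least multiple $\bar q$ of $1/n$ that exceeds $q$, using $O(L)$ bits. For each block $B$ of rate $s$, write down
$$\kappa_B=\big\lceil N2^{-2s}\|a_B\|^2/(\alpha\bar q)\big\rceil.$$
These integers sum to at most $N(1+1/\alpha)$. By concavity of the logarithm, their self-delimiting binary forms take $O(N\log(1/\alpha))$ bits.

The block lies in the ball of squared radius $2^{2s}\kappa_B\alpha\bar q/N$ around the origin. By Theorem 5, a further $ms+O(1+\log m)$ bits describe it with squared error at most
$$\kappa_B\alpha\bar q/N\le2^{-2s}\|a_B\|^2+\alpha\bar q/N.$$
The total error is thus at most $q+\alpha\bar q\le(1+\alpha)q+\alpha/n$.

The overhead per block is $O(\log(b/\alpha))$ bits, with an absolute constant. This is at most $\alpha b$ for large $b$, which gives the code length. Blocks with $s\ge b$ use a uniform scalar quantizer. The other blocks use finitely many coverings of constant size, which gives the running time. ∎

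### 3.3 ERROR AND MEMORY ANALYSIS

The lower bound needs one more lemma. Consider functions $f_\theta:\{0,1\}^r\to\{0,1\}^\Delta$ indexed by the models. For a map $\tau:\{0,1\}^r\to\{0,1\}^\Delta$, define
$$\chi_\tau(\theta)=\prod_x(-1)^{\tau(x)\cdot f_\theta(x)}.$$
The *degree* of $\tau$ is the number of $x$ with $\tau(x)\ne0$.

**Lemma 4.** *Let $1\le k\le n$, and suppose that $|\mathbb E_\theta\chi_\tau|\le\beta\le1$ for every nonzero $\tau$ of degree at most $2k$, where $\theta$ is uniform. Let $X_1,\dots,X_n\subseteq\{0,1\}^r$ be disjoint sets of size $N$, and draw $x_t\in X_t$ uniformly and independently. A deterministic one-pass machine with $2^s$ states reads the pairs $(x_t,y_t)$.*

*Compare the experiment $y_t=f_\theta(x_t)$ with the experiment in which the $y_t$ are independent and uniform. With $B=(n2^\Delta)^k$, the two laws of the final state have $\ell_1$ distance at most*
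$$n\sqrt{2^sB/N^k}+2nB\sqrt\beta.\tag{3}$$

*Proof.* Let $T_{t,x,y}$ be the column-stochastic transition matrix at time $t$ on input $(x,y)$. For $z\in\{0,1\}^\Delta$, put
$$A_{t,x,z}=2^{-\Delta}\sum_y(-1)^{z\cdot y}T_{t,x,y}.$$
These matrices do not increase the $\ell_1$ norm. By Fourier inversion, the transition matrix of the first experiment, given $\theta$, is $P_t=U_t+V_t$, where
$$U_t=\frac1N\sum_{x\in X_t}A_{t,x,0},\qquad V_t=\frac1N\sum_{x\in X_t}\sum_{z\ne0}(-1)^{z\cdot f_\theta(x)}A_{t,x,z}.$$
Here $U_t$ is the transition matrix of the second experiment.

Let $v_0$ be the initial law. Expand the product, and group the terms that have at least $k$ factors $V$ by the time of the $k$-th such factor:
$$P_n\cdots P_1v_0=U_n\cdots U_1v_0+\sum_{j=1}^{k-1}W_j+\sum_{t=1}^nP_n\cdots P_{t+1}R_t.\tag{4}$$
The vector $W_j$ collects the full products with exactly $j$ factors $V$. The vector $R_t$ collects the products over times $1,\dots,t$ with exactly $k$ factors $V$, the last one at time $t$.

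Write $R_t=\sum_\tau\chi_\tau(\theta)u_\tau$, where the vectors $u_\tau$ do not depend on $\theta$. Because the sets $X_1,\dots,X_n$ are disjoint, each $\tau$ that occurs has degree $k$ and comes from a single product. Thus $\|u_\tau\|_1\le N^{-k}$. At most $(nN2^\Delta)^k$ maps occur, so
$$\sum_\tau\|u_\tau\|_1\le B,\qquad\sum_\tau\|u_\tau\|_2^2\le B/N^k.$$
For $\tau\ne\tau'$, we have $\chi_\tau\chi_{\tau'}=\chi_{\tau\oplus\tau'}$, whose mean is at most $\beta$ in absolute value. Hence, for each state $v$,
$$\mathbb E_\theta R_t(v)^2\le\sum_\tau u_\tau(v)^2+\beta\Big(\sum_\tau|u_\tau(v)|\Big)^2.$$
Taking square roots, summing over $v$, and applying Cauchy–Schwarz gives
$$\mathbb E_\theta\|R_t\|_1\le\sqrt{2^sB/N^k}+B\sqrt\beta.$$

The same count of terms gives $\|\mathbb E_\theta W_j\|_1\le\beta B$. Each $P_t$ is stochastic for every $\theta$, so it does not increase the $\ell_1$ norm. Averaging (4) over $\theta$ now proves (3). ∎

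We can now prove the three theorems.

*Proof of Theorem 1.* Sums over $t$ range over the steps executed before any abort. Let $Z$ be the last value of $Z_t$.

*Total weight.* The initial weight is $2^M$, and weights never decrease. Step 2 therefore finds some $\rho_t\le4d\Phi^2$. A record with integer $h$ adds at most $2^h2^{M-2h+3}\le2^M/K$ to the total weight, and there are at most $K$ records. Consequently, at all times,
$$\sum_{\theta'}w(\theta')\le2^{M+1}.\tag{5}$$
Thus Lemma 2 applies, step 3 succeeds, and $e_t\le\rho_t$.

*Records are usually kept.* Suppose that $\rho_t>1/n$, and put $\rho^-=\rho_t-1/n\ge\rho_t/2$. By (1), $\lambda_t(\rho^-)\ge\lambda_t/2$, so $2h_t(\rho^-)\ge h_t$. Losses are integers, so the minimality of $\rho_t$ gives
$$w\{\theta':\ell_{\theta'}(a_t)<\rho_t\}=w(G(a_t,\rho^-))<2^{M-2h_t}.$$
Any other model passes the fresh signature with probability at most $2^r2^{-r-2h_t-1}$, by a union bound over its codewords. By (5), the expected passing weight is at most $2^{M-2h_t+1}$. By Markov's inequality, a sampled step keeps its record with probability at least $3/4$.

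*No model beats the code often.* Fix a model $\theta$, and let
$$\mathcal B_\theta=\{t:\ \rho_t>1/n\ \text{ and }\ (1+\alpha)\ell_\theta(a_t)\le\rho_t\}.$$
The values $\rho_t,\lambda_t,h_t,Z_t$, and whether $t\in\mathcal B_\theta$, are determined before the random choices of step $t$.

If $t\in\mathcal B_\theta$ is sampled, then $\theta$ passes with probability at least $3/4$. So with probability at least $1/2$, it passes and the record is kept. Given the past, the expected increase of $\log w(\theta)$ at a step $t\in\mathcal B_\theta$ is therefore at least
$$\frac{\lambda_t}{h_t}\cdot\frac12\cdot h_t=\frac{\lambda_t}2.$$
By (5), the total increase is at most $M+1$. Hence
$$\mathbb E\sum_{t\in\mathcal B_\theta}\lambda_t\le2(M+1)=\alpha\Lambda/30.$$
With probability at least $29/30$, it follows that
$$\sum_{t\in\mathcal B_\theta}\Big(\frac{\rho_t}{Z_t}+\frac\xi t\Big)\le\alpha.\tag{6}$$

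*Error.* Suppose that (6) holds for the given $\theta$ and for a fixed optimal model $\theta^*$. Outside $\mathcal B_{\theta^*}$, we have $\rho_t\le1/n+(1+\alpha)\ell_{\theta^*}(a_t)$. Inside it, the values $\rho_t$ sum to at most $\alpha Z$. Thus $Z\le2+(1+\alpha)\mathrm{OPT}+\alpha Z$, which gives
$$Z\le Z^*:=3+2\,\mathrm{OPT}.\tag{7}$$

Let $I_\theta=\{t:e_t>(1+\alpha)\ell_\theta(a_t)\}$. For $t\in I_\theta$, the error $e_t$ is a positive integer. So $\rho_t\ge e_t\ge1$, and $t\in\mathcal B_\theta$. By (6),
$$\sum_{t\in I_\theta}e_t\le\alpha(3+2\,\mathrm{OPT}).$$
If $\mathrm{OPT}\ge1$, the sum is at most $5\alpha\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, it is an integer below one and hence zero. When $\xi=1$, (6) also gives $|I_\theta|\le\alpha n$.

Since $I\subseteq I_\theta$, this proves (ii) for the executed steps. The same bound for $\theta^*$ gives $\sum_te_t\le(1+\alpha+5\alpha)\mathrm{OPT}$, which is (i). We show next that all steps are executed.

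*Memory.* Put $\Lambda^*=\Lambda(\ln Z^*+\xi(1+\ln n))$. Since $\rho_t/Z_t\le\ln(Z_t/Z_{t-1})$, every run satisfies
$$\sum_{t:\,Z_t\le Z^*}\lambda_t\le\Lambda^*.$$
Let $H$ be the sum of $h_t$ over the sampled steps with $Z_t\le Z^*$. Then $\mathbb EH\le\Lambda^*$, so $H\le30\Lambda^*$ with probability at least $29/30$. This event and the two instances of (6) hold together with probability at least $9/10$. Assume that they do.

By (7), the integers of all records sum to at most $30\Lambda^*$. An exception has $h_t=\lceil\lambda_t\rceil\le2\lambda_t$, so the integers of all exceptions sum to at most $2\Lambda^*$. Since $\mathrm{OPT}\le4nd\Phi^2$, we have $\Lambda^*=O(ML/\varepsilon)$. For large $c_0$, this gives $30\Lambda^*<K$, so the algorithm never aborts.

By Lemmas 1 and 2, a record or exception with integer $h$ takes $O(\alpha^{-2}\log(1/\alpha)(r+h+L))$ bits. Since $h\ge h_0$ and $\delta\le r$, we have $r+h+L=O(h(r+L)/\delta)$. Summing over both lists proves (2). The counters $t$ and $Z_t$ take only $O(L)$ more bits.

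*Code length.* An emitted name, with its flag, takes
$$r+\log K+4h_0+\log(dL)+O(1)\le r+\delta$$
bits when $c_0$ is large. A pointer to an exception is shorter. ∎

*Proof of Theorem 2.* Let $n$ be the power of two in $[M^2,2M^2)$, and put
$$\Delta=2\delta,\qquad k=\lfloor M/(36\delta)\rfloor,\qquad N=2^r/n,\qquad\beta=2^{-M/3}.$$
For large $c_1$, the hypotheses make $M$, $r$ and $\delta$ large. They also give $k\ge8$, $\log n\le\delta/2$ and $\delta\le r/16$.

Choose the $2^M$ functions $f_\theta$ independently and uniformly. For a nonzero $\tau$, Hoeffding's inequality shows that $|\mathbb E_\theta\chi_\tau|>\beta$ has probability at most $2\exp(-2^{M/3-1})$. There are at most $2^{2k(r+\Delta)}\le2^{4M^2}$ maps of degree at most $2k$. Hence some choice satisfies the hypothesis of Lemma 4. Fix it, and let $g(\theta,x)=(x,f_\theta(x))$.

Suppose that an algorithm succeeds with $S\le kr/4$ bits. By averaging, fix its random bits so that it still succeeds with probability at least $2/3$. For a given $t$, extend the algorithm so that it also remembers $a_t$. It then accepts if $a_t$ lies in the range of the final decoder.

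This machine has $2^s$ states, where $s\le S+2r\le kr/2$. Also $B\le2^{3\delta k}\le2^{M/12}$, and
$$2^sB/N^k\le2^{-k(r/2-4\delta)}\le2^{-2r}.$$
The bound (3) is therefore at most $n2^{-r}+2n2^{-M/12}$.

Apply Lemma 4 to a uniformly random ordered partition of $\{0,1\}^r$ into $n$ equal parts. The $x_t$ then form a uniform sequence of distinct strings. Its law is within total variation distance $n^22^{-r}$ of independent uniform strings. Thus replacing the stream by independent uniform points of $\{0,1\}^{r+2\delta}$ changes the acceptance probability by at most
$$n2^{-r}+2n2^{-M/12}+2n^22^{-r}<1/20.$$
This holds for every $t$. On a uniform stream, the expected fraction of points in the range of the final decoder therefore exceeds $0.6$.

However, a fixed decoder covers a uniform point with probability at most $2^{-\delta}$. Take a union bound over the $2^S$ decoders and the subsets of the stream. Since $S\le n$, the probability that some decoder covers at least $n/2$ points is at most $2^S2^n2^{-\delta n/2}\le2^{-n}$. The expected covered fraction is then at most $1/2+2^{-n}$, a contradiction. Hence $S>kr/4=\Omega(Mr/\delta)$. ∎

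*Proof of Theorem 3.* The matrix $\sum_ta_ta_t^T$ equals $\Sigma+n\mu\mu^T$. Its largest eigenvalue is at most $2^{2L}$, and by interlacing its $(i+1)$-st eigenvalue is at most $\sigma_i$. Give $L+2$ bits to its top eigenvector, and give the optimal rates for $\Sigma$ to the following ones. This defines a fixed $Q^*\in\mathcal Q$ with
$$D:=\sum_ta_t^TQ^*a_t\le D_r(\Sigma)+1/16.$$

The set $\mathcal Q$ is compact and convex. Let $\Psi_j=F_j(Q_j)$, so that $\Psi_0=0$. We use first-order optimality of $Q_j$, together with $\eta_{j+1}\ge\eta_j$ and $\ln\det Q^{-1}\ge0$. For every $Q\in\mathcal Q$, these give
$$F_{j+1}(Q)\ge\Psi_j+y_{j+1}^TQy_{j+1}+\eta_j\big(\mathrm{Tr}(Q_j^{-1}Q)-d-\ln\det(Q_j^{-1}Q)\big).$$
Over all positive definite $Q$, the right side is minimized at $Q^{-1}=Q_j^{-1}+y_{j+1}y_{j+1}^T/\eta_j$. Since $y_{j+1}^TQ_jy_{j+1}=\alpha\eta_j$, we obtain
$$\Psi_{j+1}\ge\Psi_j+\eta_j\ln(1+\alpha).$$

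Let $J$ be the final number of stored points, and put $Y=\sum_{j<J}\eta_j$. The definition of $\eta_j$ gives $\eta_JR=1/10+\alpha^2Y$. Therefore
$$Y\ln(1+\alpha)\le\Psi_J\le\sum_{i\le J}y_i^TQ^*y_i+\tfrac1{10}+\alpha^2Y.$$
Since $p_t\alpha\eta_j\le x_t$, step $t$ contributes at most $a_t^TQ^*a_t$ to the last sum in expectation. Using $\ln(1+\alpha)-\alpha^2\ge\alpha(1-2\alpha)$, we get
$$\alpha\,\mathbb EY\le\frac{D+1/10}{1-2\alpha}.\tag{8}$$

At step $t$, the expected increase of $\alpha Y$ is $p_t\alpha\eta_j$, which equals $x_t$ when $p_t<1$. Points with $p_t=1$ are decoded exactly. By Lemma 3 and (8),
$$\mathbb E\sum_te_t\le\frac{(1+\alpha)2^{2\alpha}}{1-2\alpha}\Big(D+\frac1{10}\Big)+\alpha\le(1+\varepsilon)D_r(\Sigma)+1.$$

Next, $(1+\alpha^2/R)^J=1+10\alpha^2Y$. Jensen's inequality, (8) and $D\le2^{2L}$ give $\mathbb EJ=O(RL/\alpha^2)$. An index $j\le n$ takes $O(L)$ bits, so Lemma 3 gives the code length.

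Finally, let $\gamma_i$ be the eigenvalues of $\sum_{i\le j}y_iy_i^T$. By the Lagrange conditions, $Q_j$ has the same eigenvectors as this matrix and has eigenvalues $\min\{1,\nu/\gamma_i\}$, read as $1$ when $\gamma_i=0$. Here $\nu$ is the least number at least $\eta_j$ for which the result lies in $\mathcal Q$. One SVD of the first $j$ stored vectors thus computes $Q_j$, for the encoder or for a later decoder. The time and space bounds follow with $k=J+r+L$. ∎

## 4 COMPARISONS WITH BATCH SOLUTIONS

Our comparisons are analytic, and we report no experiments. Table 1 lists families covered by Theorem 1, with $L$-bit parameters and outputs rounded to $X$.

Table 1: Model sizes of common batch families.

| Family | Model size $M$ in bits |
|---|---|
| Sign hashing (OSH, FROSH, Iterative Quantization) with any affine decoder | $O(drL)$ |
| Product Quantization with $p$ blocks | $O(d\,2^{r/p}L)$ |
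| Any decoder network with $P$ parameters | $PL$ |

The benchmark uses the globally optimal parameters and the best codeword for each point. No training procedure or encoder for the family can do better. Suppose that $\varepsilon$ is fixed, $r\ge L$, and $\delta=\lceil\varepsilon r\rceil$ satisfies Theorem 1. Then WOSH comes within a factor $1+\varepsilon$ of this benchmark with $O(ML)$ bits of memory.

For retrieval, every query $q$ satisfies $\big|\,\|q-\hat a_t\|-\|q-a_t\|\,\big|\le\sqrt{e_t}$. With $\xi=1$, part (ii) shows that this error bound is within a factor $\sqrt{1+\varepsilon}$ of the batch model's bound on all but $\varepsilon n$ points. The guarantee concerns distances to decoded points. It does not cover ranking by Hamming distance between codes.

## 5 CONCLUSION

Under squared reconstruction error, any finite-precision batch hashing family can be matched up to a factor $1+\varepsilon$ in one pass, by slightly longer codes that are never rewritten. For fixed $\varepsilon$ and the worst family, $\delta$ extra code bits require memory of order $Mr/\delta$, up to one logarithmic factor, in the range covered by Theorems 1 and 2.

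We have not determined whether the factor $\log(2+\mathrm{OPT})$ is needed, what the optimal dependence on $\varepsilon$ is, or what happens when the stream reacts to earlier codes. We also leave open which families beyond the PCA benchmark allow a polynomial-time method.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[2] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

[3] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

[4] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. In *SODA*, 2015.

[5] X. Chen, I. King, and M. R. Lyu. FROSH: FasteR Online Sketching Hashing. In *UAI*, 2017.

[6] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

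[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[8] M. A. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *FOCS*, 2018.

[9] S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. In *RANDOM*, 2020.

[10] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *STOC*, 2018.

[11] M. Ghashami and A. Abdullah. Binary coding in stream. *arXiv:1503.06271*, 2015.

[12] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM Journal on Computing*, 1998.

[13] Y. Gong, S. Lazebnik, A. Gordo, and F. Perronnin. Iterative quantization: A Procrustean approach to learning binary codes for large-scale image retrieval. *IEEE TPAMI*, 2013.

[14] A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 2014.

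[15] R. Impagliazzo and D. Zuckerman. How to recycle random bits. In *FOCS*, 1989.

[16] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

[17] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 2000.

[18] C. Leng, J. Wu, J. Cheng, X. Bai, and H. Lu. Online sketching hashing. In *CVPR*, 2015.

[19] E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online k-means clustering. In *ALENEX*, 2016.

[20] T. Linder and G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. *IEEE Transactions on Information Theory*, 2001.

[21] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[22] A. Meyerson. Online facility location. In *FOCS*, 2001.

[23] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

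[24] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.

[25] T. Weissman and N. Merhav. On limited-delay lossy coding and filtering of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[26] Z. Weng and Y. Zhu. Online hashing with efficient updating of binary codes. In *AAAI*, 2020.

[27] D. Xu, I. W. Tsang, and Y. Zhang. Online product quantization. *IEEE TKDE*, 2018.
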